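# Between Bandit and Full Information without Smoothness: Θ(d log d) Queries per Round

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Online convex optimization is a repeated game. In round $t$ a player selects a point of a convex set $\mathcal K\subset\mathbb R^d$ and an adversary selects a convex loss $\ell_t$. With full information the player then sees a subgradient, and with bandit feedback it sees one value. Agarwal et al. [2010] introduced the range of problems in between, where the player evaluates $\ell_t$ at $k$ points $y_{t,1},\dots,y_{t,k}$.

**Definition 1.** The $k$-point regret against comparators $u_1,\dots,u_T\in\mathcal K$ is
$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(\frac1k\sum_{i=1}^k\ell_t(y_{t,i})-\ell_t(u_t)\Big).$$
Their path length is $P=\sum_{t\ge2}\|u_t-u_{t-1}\|$. A player is *no-regret* if, for fixed $d$, its worst-case expected regret against the best constant comparator is $o(T)$.

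With full information, Online Gradient Descent (OGD) is no-regret even against a *completely adaptive* adversary, who sees the player's move before choosing the loss. Agarwal et al. [2010] recovered this guarantee from $d+1$ values of a *smooth* loss, and Kimpara [2020] studied the same estimator for dynamic regret. OGD itself needs no smoothness. So how many values per round replace full information for general Lipschitz convex losses?

We show that the answer is $\Theta(d\log d)$, whatever the horizon, when the queries of a round are made one after another.

1. With $3d\log_2d+25d$ queries per round, a deterministic player has regret at most $\sqrt T+\ln T+3$. It also attains the bounds of OGD for strongly convex losses and for dynamic regret, with no factor depending on $d$ (Theorem 2).
2. With $(\frac12-c)\,d\log_2d$ queries, for fixed $c>0$ and large $d$, every player has linear regret (Theorem 3).
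3. If the queries come in $r$ stages of $m$, the threshold is $r\log(m+1)=\Theta(d\log d)$, for all budgets up to $\exp(d^{1-c})$. With polynomially many queries, $\Theta(d)$ stages are therefore necessary and sufficient (Corollary 1).

The usual route is to estimate a subgradient with vanishing error in every round. No fixed number of queries can do that, even in the plane (Proposition 1). Instead we find *two* subgradients, each with an error that is small compared with the distance between them. Two different subgradients reveal a kink, and a kink makes the loss larger than its linearization. We save this surplus in a matrix and use it to pay for later errors. The net error over $T$ rounds is then $O(\log T)$, for all fixed comparators at once. The method converts any full-information algorithm for linear losses into a $k$-point algorithm.

Randomized methods handle nonsmooth losses with two queries [Shamir, 2017], or compute an approximate subgradient with $O(d)$ queries [Lee et al., 2018]. They require that the adversary not see the queries. Against a completely adaptive adversary, the best budget we can extract from earlier work is $O(d^2\log d\log T)$, which grows with the horizon. It comes from computing a proximal step with the method of Protasov [1996]. The nearly quadratic lower bounds of Kerger [2026] and Zhang et al. [2026] concern the total cost of minimizing one function, and exclude no budget per round.

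Several ingredients have precedents. Dilating a metric along a difference of subgradients is the idea of Shor's r-algorithm [Shor, 1985], and log-determinant potentials are standard in online learning [Hazan et al., 2007]. Our nested differences are a finite version of lexicographic differentiation [Nesterov, 2005]. Lemma 4 adapts the estimation of a gradient's direction from comparisons, known for smooth functions [Karabag et al., 2021; Zhang and Li, 2024]. The lower bound uses cells of prescribed volume as in Aurenhammer et al. [1998], and passes from volume to width by Urysohn's inequality, as Kerger [2026] does.

## 2 Preliminaries

### 2.1 Problem Setting

An unmarked norm is Euclidean, and $\mathcal B$ is the closed unit ball. We normalize the radius and the Lipschitz constant to 1. Other values follow by rescaling.

**Assumption 1.** $\mathcal K$ is compact and convex, and $\rho_0\mathcal B\subseteq\mathcal K\subseteq\mathcal B$ for some $\rho_0>0$.

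**Assumption 2.** Each $\ell_t$ is 1-Lipschitz on $\mathcal K$.

**Assumption 3.** Each $\ell_t-\frac\mu2\|\cdot\|^2$ is convex. Here $\mu\ge0$, and $\mu=0$ is allowed.

A round has $r$ stages. In each stage the player queries $m$ points of $\mathcal K$ and receives their exact values, so $k=rm$. Points may be repeated. The case $m=1$ is called *sequential*. The model of Agarwal et al. [2010] is the case $r=1$.

At the start of a round the player draws its random bits, which makes its behavior in that round a deterministic rule. A completely adaptive adversary sees this rule and then chooses $\ell_t$.

A player could try to use early answers to make later queries cheap. Ours does not: all its queries lie next to a point $x_t$ fixed before the round. Our lower bound holds even if the player pays only for its best query.

Subgradients at interior points of $\mathcal K$ lie in $\mathcal B$, so strong monotonicity gives $\mu\operatorname{diam}\mathcal K\le2$. Let $g\in\partial\ell_t(z)$, where $z$ is interior and within $\delta$ of $x\in\mathcal K$. Then for every $u\in\mathcal K$,
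$$\ell_t(u)\ge\ell_t(z)+\langle g,u-z\rangle+\tfrac\mu2\|u-z\|^2\ge\ell_t(x)+\langle g,u-x\rangle+\tfrac\mu2\|u-x\|^2-4\delta.\tag{1}$$

## 3 Projected Gradient Descent with two rough subgradients per round

This section bounds the regret of Algorithm 1 for any estimator that meets two conditions. Section 4 builds such an estimator. Fix
$$\varepsilon=\frac1{40(d+1)},\qquad\delta_t=\frac1{100t^2},$$
and note that $\sum_t\delta_t\le1/60$.

The algorithm keeps a positive definite $(d+1)\times(d+1)$ matrix $H_t$. For $g,u\in\mathbb R^d$ and $w\in\mathbb R^{d+1}$, define
$$J_tg=(g,-\langle g,x_t\rangle),\qquad\bar u=(u,1),$$
$$N_t(w)=\sqrt{w^\top H_tw},\qquad\|g\|_t=\sqrt{(J_tg)^\top H_t^{-1}J_tg}.$$
Thus $\|\cdot\|_t$ is an inner-product norm on $\mathbb R^d$, and
$$\langle J_tg,\bar u\rangle=\langle g,u-x_t\rangle,\qquad|\langle J_tg,w\rangle|\le\|g\|_tN_t(w),\qquad\|J_tg\|\le\sqrt2\|g\|.\tag{2}$$
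One may think of $N_t(\bar u)$ as the surplus available against the comparator $u$.

> **Algorithm 1** OGD with a pair estimator
>
> **Input:** step sizes $\eta_t$ and a forgetting rate $\gamma\in[0,1/8]$.
>
> Set $x_1=0$ and $H_1=I$. For $t=1,\dots,T$:
>
> 1. Query $\ell_t$ near $x_t$ to obtain vectors $p_t,q_t$.
> 2. Let $\tilde g_t$ be the point of $\mathcal B$ closest to $(p_t+q_t)/2$ in the norm $\|\cdot\|_t$.
> 3. Set $\theta_t=(p_t-q_t)/2$, $\ s_t=\|\theta_t\|_t$, $\ \beta_t=2\varepsilon s_t+\delta_t$, $\ \alpha_t=2\beta_t+\gamma$.
> 4. Set $H_{t+1}=(1-2\alpha_t)H_t+2\alpha_tI+\frac2{s_t}(J_t\theta_t)(J_t\theta_t)^\top$, omitting the last term if $s_t=0$.
> 5. Set $x_{t+1}=\mathrm{proj}_{\mathcal K}(x_t-\eta_t\tilde g_t)$.

Throughout this section we assume that the estimator satisfies the following in every round.

**(C1)** Every query is within $\delta_t$ of $x_t$.

**(C2)** There are subgradients $p_t^*,q_t^*$ of $\ell_t$, at interior points within $\delta_t$ of $x_t$, such that
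$$\max\{\|p_t-p_t^*\|_t,\ \|q_t-q_t^*\|_t\}\le\varepsilon\|p_t-q_t\|_t+\delta_t=\beta_t.$$

The relative accuracy $\varepsilon$ does not improve with $t$. Write $\theta_t^*=(p_t^*-q_t^*)/2$, so that $\|\theta_t^*\|\le1$ and $\|\theta_t-\theta_t^*\|_t\le\beta_t$.

The theorem rests on two lemmas. One tracks the matrix, and the other bounds the regret of a single round.

**Lemma 1.** For all $t$ and $w$:

(a) $H_t\succeq I$, $\ s_t\le2$ and $\alpha_t\le1/4$.

(b) $\alpha_tN_t(w)-|\langle J_t\theta_t,w\rangle|\le N_t(w)-N_{t+1}(w)+\alpha_t\|w\|$.

(c) $N_t(w)\le\min\{2t-1,\,2/\gamma\}\,\|w\|$.

(d) $\sum_{t=1}^T\alpha_t\le\frac12\ln(2T+1)+2\gamma T+\frac1{15}$.

*Proof.* (a) Suppose $H_t\succeq I$. Then
$$s_t\le\|\theta_t^*\|_t+\beta_t\le\sqrt2+2\varepsilon s_t+\delta_t.$$
Since $\varepsilon\le1/80$, this gives $s_t\le2$ and $\alpha_t\le8\varepsilon+2\delta_t+\gamma\le1/4$. Hence $H_{t+1}\succeq I$, and (a) follows by induction.

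(b) Let $w\ne0$, and abbreviate $N=N_t(w)$ and $N'=N_{t+1}(w)$. By concavity of the square root,
$$N'\le N+\frac{N'^2-N^2}{2N}=N-\alpha_tN+\alpha_t\frac{\|w\|^2}N+\frac{\langle J_t\theta_t,w\rangle^2}{s_tN},$$
where the last term is absent if $s_t=0$. Now use $\|w\|\le N$ and $|\langle J_t\theta_t,w\rangle|\le s_tN$.

(c) Splitting $\theta_t=\theta_t^*+(\theta_t-\theta_t^*)$ and using (2) gives $|\langle J_t\theta_t,w\rangle|\le\sqrt2\|w\|+\beta_tN$. So (b) yields $N'\le(1-\gamma)N+2\|w\|$. Both bounds follow by induction from $N_1(w)=\|w\|$.

(d) Drop the term $2\alpha_tI$ from the update and apply the rank-one determinant formula:
$$\det H_{t+1}\ge(1-2\alpha_t)^{d+1}(1+2s_t)\det H_t.$$
By (a), $\ln(1-2\alpha_t)\ge-4\alpha_t$ and $\ln(1+2s_t)\ge0.8s_t$. The definitions give $s_t=10(d+1)(\alpha_t-\gamma-2\delta_t)$. Therefore
$$\ln\det H_{t+1}-\ln\det H_t\ge(d+1)(4\alpha_t-8\gamma-16\delta_t).$$
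By (c), $\ln\det H_{T+1}\le2(d+1)\ln(2T+1)$. Sum over $t$ and divide by $4(d+1)$. □

**Lemma 2.** For every $u\in\mathcal K$,
$$\ell_t(x_t)-\ell_t(u)\le\langle\tilde g_t,x_t-u\rangle-\tfrac\mu2\|x_t-u\|^2+N_t(\bar u)-N_{t+1}(\bar u)+\sqrt2\alpha_t+4\delta_t.$$

*Proof.* Put $v=u-x_t$ and $g^*=(p_t^*+q_t^*)/2\in\mathcal B$. Projection onto $\mathcal B$ in the norm $\|\cdot\|_t$ is nonexpansive in that norm, so $\|\tilde g_t-g^*\|_t\le\beta_t$. By (2),
$$\max\{\langle p_t^*,v\rangle,\langle q_t^*,v\rangle\}=\langle g^*,v\rangle+|\langle\theta_t^*,v\rangle|\ge\langle\tilde g_t,v\rangle+|\langle J_t\theta_t,\bar u\rangle|-2\beta_tN_t(\bar u).$$
Apply (1) to the subgradient attaining the maximum. Since $2\beta_t\le\alpha_t$ and $\|\bar u\|\le\sqrt2$, Lemma 1(b) with $w=\bar u$ gives the claim. □

**Theorem 1.** Under (C1) and (C2), for every $T$ and every comparator sequence of path length $P$,
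$$\mathrm{Regret}_T\le\sum_{t=1}^T\Big(\langle\tilde g_t,x_t-u_t\rangle-\tfrac\mu2\|x_t-u_t\|^2\Big)+\ln T+3+3\gamma T+\frac{2P}\gamma.$$
The last term is read as 0 when $P=0$.

*Proof.* By (C1), the average loss of the queries is at most $\ell_t(x_t)+\delta_t$. Sum Lemma 2 with $u=u_t$. By the triangle inequality and Lemma 1(c),
$$\sum_{t=1}^T\big(N_t(\bar u_t)-N_{t+1}(\bar u_t)\big)\le N_1(\bar u_1)+\sum_{t=2}^TN_t(\bar u_t-\bar u_{t-1})\le\sqrt2+\frac{2P}\gamma.$$
By Lemma 1(d), $\sqrt2\sum_t\alpha_t+5\sum_t\delta_t\le\ln T+1+3\gamma T$. Adding these bounds proves the theorem. □

The proof never uses step 5. The points $x_t\in\mathcal K$ may come from any full-information algorithm that is fed the linear losses $\langle\tilde g_t,\cdot\rangle$. With $\gamma=0$, its static regret bound increases by at most $\ln T+3$.

## 4 $O(d\log d)$ point feedback

We now construct a deterministic estimator that satisfies (C1) and (C2). Fix a round and write $\ell=\ell_t$. Choose a basis $e_1,\dots,e_d$ with $\|g\|_t^2=\sum_i\langle g,e_i\rangle^2$ for all $g$. In this section $g_i$ means $\langle g,e_i\rangle$ and $|g|_\infty=\max_i|g_i|$, so
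$$|g|_\infty\le\|g\|_t\le\sqrt d\,|g|_\infty.\tag{3}$$
Set
$$n=\big\lceil\log_2(2\sqrt d/\varepsilon)\big\rceil,\qquad\kappa=\frac{\delta_t}{2d^{3/2}}.$$
The tolerance $\kappa$ affects the spacing of the queries but not their number.

A *site* is an open Euclidean ball $U\subset\mathcal K$ whose center has been queried. Let $\partial\ell(U)$ be the set of all subgradients at points of $U$.

To *cut* a site with center $y$ and radius $R$ in a direction $w\ne0$, put $h=R/(2\|w\|)$ and query $y+hw$. The *slope* of the cut is
$$a=\frac{\ell(y+hw)-\ell(y)}h.$$
The cut costs one query. It produces two sites $U^-,U^+\subset U$, centered at $y$ and $y+hw$ respectively, each of radius $R'=\min\{R/2,h\kappa/2\}$.

**Lemma 3.** A cut with slope $a$ has the following properties.

(a) $\langle g,w\rangle\le a+\kappa$ for all $g\in\partial\ell(U^-)$.

(b) $\langle g,w\rangle\ge a-\kappa$ for all $g\in\partial\ell(U^+)$.

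(c) $\langle g,w\rangle=a$ for some $g\in\partial\ell(U)$.

*Proof.* If $z\in U^-$ and $g\in\partial\ell(z)$, then
$$\ell(y+hw)\ge\ell(z)+\langle g,y+hw-z\rangle\ge\ell(y)+h\langle g,w\rangle-2R'.$$
This proves (a). Exchanging the two centers proves (b). Part (c) is the mean value theorem for convex functions on the segment $[y,y+hw]$. □

To *test* an affine function $A(g)=\langle g,w\rangle-b$, cut the current site in direction $w$.

- If $a\ge b$, the outcome is *positive*. Move to $U^+$, where all subgradients satisfy $A(g)\ge-\kappa$.
- Otherwise the outcome is *negative*. Move to $U^-$, where all subgradients satisfy $A(g)\le\kappa$.

Successive sites are nested, so the conclusions of earlier tests remain valid.

**Lemma 4.** Given a site $U$ and a vector $c$, a procedure $\mathrm{Locate}(U,c)$ uses at most $(n+2)d$ cuts and returns a vector $q$ such that, for some $q^*\in\partial\ell(U)$,
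$$|q-c|_\infty\le|q^*-c|_\infty\qquad\text{and}\qquad|q-q^*|_\infty\le2^{-n}|q-c|_\infty+d\kappa.$$

*Proof.* The inequalities in the first three steps hold for all subgradients $g$ of the current site.

*Signs.* Test $g_i-c_i$ for each $i$. This gives signs $\sigma_i$ such that $z_i(g):=\sigma_i(g_i-c_i)\ge-\kappa$.

*Largest coordinate.* Start with $j=1$. For $i=2,\dots,d$, test $z_i-z_j$, and replace $j$ by $i$ if the outcome is positive. Each test loses at most $\kappa$. At the end, $z_i\le z_j+d\kappa$ for all $i$.

*Ratios.* For each $i\ne j$, the inequalities
$$\lambda_iz_j-d\kappa\le z_i\le\lambda_i'z_j+d\kappa\tag{4}$$
now hold with $\lambda_i=0$ and $\lambda_i'=1$. Test $z_i-\lambda z_j$ at the midpoint $\lambda=(\lambda_i+\lambda_i')/2$. Replace $\lambda_i$ by $\lambda$ if the outcome is positive, and replace $\lambda_i'$ by $\lambda$ otherwise. This preserves (4). After $n$ such tests, $\lambda_i'-\lambda_i=2^{-n}$. Set $\lambda_j=1$.

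*Magnitude.* Cut once in direction $e_j$. By Lemma 3(c), the site just cut has a subgradient $q^*$ for which we know $b=z_j(q^*)$ exactly.

Return the vector $q$ with $q_i=c_i+\sigma_i\lambda_ib$. Then $|q-c|_\infty=|b|\le|q^*-c|_\infty$. We have $q_j=q_j^*$, and (4) gives $|q_i-q_i^*|\le2^{-n}|b|+d\kappa$ for $i\neq j$. The number of cuts is $d+(d-1)+n(d-1)+1\le(n+2)d$. □

The error of Locate is proportional to the distance from $c$. To obtain (C2), we first enclose some subgradients in a box and locate one of them. We then locate a second subgradient beyond the far end of the longest side of the box.

> **Algorithm 2** Deterministic pair estimator
>
> 1. Put $\xi=\delta_t/2$. Query $(1-\xi)x_t$, and let $U_0$ be the site of radius $\xi\rho_0$ around it.
> 2. For $i=1,\dots,d$:
>    - Cut $U_{i-1}$ in direction $e_i$, with slope $a_i$. Set $L_i=U_{i-1}^-$ and $M_i=U_{i-1}^+$.
>    - Cut $M_i$ in direction $e_i$, with slope $b_i$. Set $U_i=M_i^-$ and $R_i=M_i^+$.
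> 3. Define $c$ by $c_i=(a_i+b_i)/2$, and set $p=\mathrm{Locate}(U_d,c)$.
> 4. Let $j$ maximize $b_j-a_j$. Set $V=L_j$ if $p_j\ge c_j$, and $V=R_j$ otherwise.
> 5. Set $q=\mathrm{Locate}(V,p)$ and return $p,q$.

**Lemma 5.** Algorithm 2 satisfies (C1) and (C2), and uses at most $3d\log_2d+24d$ queries.

*Proof.* Every site lies in $U_0$. By Assumption 1, $U_0$ lies in the interior of $\mathcal K$ and within $\delta_t$ of $x_t$. This gives (C1).

Let $W=(b_j-a_j)/2$ and $S=|q-p|_\infty$, and let $p^*,q^*$ be the subgradients supplied by Lemma 4. By Lemma 3, every $g\in\partial\ell(U_d)$ has $a_i-\kappa\le g_i\le b_i+\kappa$ for all $i$. Hence $|p^*-c|_\infty\le W+\kappa$, and Lemma 4 gives
$$|p-p^*|_\infty\le2^{-n}(W+\kappa)+d\kappa,\qquad|q-q^*|_\infty\le2^{-n}S+d\kappa.\tag{5}$$

If $V=L_j$, then $q_j^*\le a_j+\kappa$ and $p_j\ge c_j$. If $V=R_j$, then $q_j^*\ge b_j-\kappa$ and $p_j<c_j$. In both cases,
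$$W-\kappa\le|q^*-p|_\infty\le S+|q-q^*|_\infty\le2S+d\kappa.$$
So both errors in (5) are at most $2^{1-n}S+2d\kappa$. By (3), their $\|\cdot\|_t$ norms are at most
$$2^{1-n}\sqrt d\,\|p-q\|_t+2d^{3/2}\kappa\le\varepsilon\|p-q\|_t+\delta_t.$$
This is (C2).

The number of queries is at most $1+2d+2(n+2)d$, and $n\le\frac32\log_2d+8.4$. □

**Theorem 2.** Suppose that
$$r\lfloor\log_2(m+1)\rfloor\ge3d\log_2d+25d.$$
In the sequential case this reads $k\ge3d\log_2d+25d$. Then Algorithms 1 and 2 can be run in $r$ stages of $m$ queries. Against a completely adaptive adversary they satisfy the following bounds.

(a) With $\gamma=0$ and $\eta_t=1/\sqrt T$, for every constant comparator,
$$\mathrm{Regret}_T\le\sqrt T+\ln T+3.$$

(b) If $\mu>0$, then with $\gamma=0$ and $\eta_t=1/(\mu t)$, for every constant comparator,
$$\mathrm{Regret}_T\le\frac{1+\ln T}{2\mu}+\ln T+3.$$

(c) Given $P\le2T$, take $\gamma=\frac1{12}\sqrt{P/T}$ and $\eta_t=\sqrt{(1+4P)/T}$. For all comparators of path length at most $P$,
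$$\mathrm{Regret}_T\le\sqrt T+27\sqrt{PT}+\ln T+3.$$

*Proof.* We first arrange the queries in stages. Within a round, the position of a query depends only on the outcomes of earlier tests and on which of $2d$ sites is chosen as $V$. The numerical slopes and reference vectors influence positions only through these decisions.

Encode the choice of $V$ by $\lceil\log_2 2d\rceil\le d$ binary decisions, each attached to a repeated query. Algorithm 2 then walks down a binary tree with at most $3d\log_2d+25d$ levels. The nodes are labeled by points of $U_0$ that are known before the round starts. One stage can evaluate every node in the next $\lfloor\log_2(m+1)\rfloor$ levels of the current subtree. So $r$ stages suffice, and (C1) and (C2) still hold.

It remains to bound the sum in Theorem 1, by the usual analysis of OGD [Zinkevich, 2003; Hazan et al., 2007]. Since $\|\tilde g_t\|\le1$,
$$\langle\tilde g_t,x_t-u_t\rangle\le\frac{\|x_t-u_t\|^2-\|x_{t+1}-u_t\|^2}{2\eta_t}+\frac{\eta_t}2.$$
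For a constant step $\eta$, use $\|x_t-u_t\|^2-\|x_t-u_{t-1}\|^2\le4\|u_t-u_{t-1}\|$. The sum is then at most $(1+4P)/(2\eta)+\eta T/2$. Substituting the parameters gives (a) and (c).

In (b), the distance terms and the terms $-\frac\mu2\|x_t-u\|^2$ telescope to a nonpositive number. What remains is $\sum_t1/(2\mu t)$. □

## 5 Fewer points

We now show that the budget in Theorem 2 has the right order. Let $\mathcal K=\mathcal B$ and $d\ge2$. The adversary simulates the player's rule for the round, invents the answers, and then chooses a loss that agrees with them.

It starts each round with the fictitious query $y_0=0$ and the answer $v_0=0$. A repeated point receives its earlier answer. Given distinct points $y_0,y_1,\dots$ with answers $v_0,v_1,\dots$, define the *cells*
$$C_i=\{g\in\mathcal B:\ \langle g,y_i\rangle-v_i\ge\langle g,y_j\rangle-v_j\ \text{ for all }j\}.$$
They are compact and convex, cover $\mathcal B$, and overlap in sets of volume zero. Let $\nu$ be the uniform probability measure on $\mathcal B$.

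**Lemma 6.** For any choice of $g^{(i)}\in C_i$, the function
$$\ell(y)=\max_i\big(v_i+\langle g^{(i)},y-y_i\rangle\big)$$
is convex and 1-Lipschitz. It satisfies $\ell(y_j)=v_j$ for all $j$, and $\ell(y)\le\max_i\langle g^{(i)},y\rangle$ for all $y$.

*Proof.* Each piece is affine with slope in $\mathcal B$. By the definition of $C_i$, piece $i$ is at most $v_j$ at $y_j$, with equality when $i=j$. Taking $j=0$ shows that every piece is nonpositive at the origin. □

**Lemma 7.** The adversary can answer $r$ stages of $m$ queries so that every answer is nonnegative and every final cell has $\nu(C_i)\ge\frac14(m+1)^{-r}$.

*Proof.* Put $a_j=\frac14(m+1)^{-j}$. Before stage $j$, let $\Phi(g)\ge0$ be the maximum of $\langle g,y_i\rangle-v_i$ over the old points. Choose the answers at the new points to minimize
$$\Psi(v)=\int\max\Big\{\Phi(g),\ \max_{i\text{ new}}\big(\langle g,y_i\rangle-v_i\big)\Big\}\,d\nu(g)+a_j\sum_{i\text{ new}}v_i.$$
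The integrand is at least $\frac1m\sum_{i\text{ new}}\max\{-v_i,0\}-1$, and $0<a_j<1/m$. So $\Psi$ is coercive and has a minimizer. Ties have measure zero, so $\Psi$ is differentiable with $\partial\Psi/\partial v_i=a_j-\nu(C_i)$. Thus each new cell has measure exactly $a_j$.

In this stage an old cell loses measure at most $ma_j=a_{j-1}-a_j$. By telescoping, every cell ends with measure at least $a_r$, and $\nu(C_0)\ge3/4$. In particular, for each $i$ the cell $C_0$ contains some $g$ with $\langle g,y_i\rangle\ge0$. Hence $v_i\ge\langle g,y_i\rangle\ge0$. □

We use two standard facts about a uniformly random unit vector $u$.

- *Urysohn's inequality* [Schneider, 2014]. For a nonempty compact convex $C\subseteq\mathcal B$, we have $\mathbb E\max_{g\in C}\langle g,u\rangle\ge\nu(C)^{1/d}$.
- *Concentration* [Ledoux, 2001]. A 1-Lipschitz function $F$ satisfies $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2/(2(d-1))}$ for all real $\lambda$. So for $M$ such functions, $\mathbb E\max_i(F_i-\mathbb EF_i)\le\sqrt{2\ln M/(d-1)}$.

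**Theorem 3.** Consider any player, possibly randomized, that uses $r$ stages of $m$ queries. Put
$$\Delta=4^{-1/d}(m+1)^{-r/d}-\sqrt{\frac{2\ln(rm+1)}{d-1}}.$$
A completely adaptive adversary with convex 1-Lipschitz losses forces expected regret at least $\Delta T$ against a constant comparator. This holds even if the player pays only for its best query in each round.

*Proof.* The adversary draws one uniform unit vector $u$ before the game. In each round it answers by Lemma 7. It then defines $\ell_t$ by Lemma 6, choosing $g^{(i)}$ to minimize $\langle g,u\rangle$ over $C_i$.

The answers never depend on $u$. Hence the queries and the cells of all rounds are independent of $u$, and we may condition on them.

The function $F_i(u)=\min_{g\in C_i}\langle g,u\rangle$ is 1-Lipschitz. By Urysohn's inequality and Lemma 7, its mean is at most $-4^{-1/d}(m+1)^{-r/d}$. There are at most $rm+1$ cells, so
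$$\mathbb E\,\ell_t(u)\le\mathbb E\max_iF_i(u)\le-\Delta.$$
Every query has nonnegative loss. Summing over the rounds proves the theorem. □

Strong convexity does not remove the obstruction. If $\Delta>0$, the losses $\frac12\ell_t+\frac\Delta8\|\cdot\|^2$ are 1-Lipschitz and $\frac\Delta4$-strongly convex, and they force expected regret at least $\Delta T/4$.

The next result explains why Section 3 has to spread errors over time. No fixed budget yields arbitrarily accurate subgradients.

**Proposition 1.** For every $k\ge1$ there is $\varepsilon_k>0$ with the following property. For any deterministic procedure that makes $k$ sequential queries and outputs a vector $\tilde g$, there are a convex 1-Lipschitz $\ell$ and a point $u\in\mathcal B$ with
$$\ell(u)\le\ell(0)+\langle\tilde g,u\rangle-\varepsilon_k.$$

*Proof.* We maintain a unit vector $\omega$ and a radius $\rho$ such that each cell $C_i$ contains a closed ball of radius $\rho$ with center $c_i\perp\omega$. Initially $\rho=1$ and $c_0=0$.

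Let $y$ be a new point, and put $z_i=y-y_i$ for the at most $k$ old points. Rotate $\omega$ in a fixed plane through the angles $l\rho/(4k)$, for $l=0,\dots,k$. Each line $\mathbb Rz_i$ makes an angle less than $\rho/(8k)$ with at most one of these $k+1$ vectors. Replace $\omega$ by one that makes an angle at least $\rho/(8k)$ with every such line.

Let $\Pi$ be the projection onto the new $\omega^\perp$. Then $\|\Pi z_i\|\ge\rho\|z_i\|/(16k)$. Replace each $c_i$ by $\Pi c_i$. It moves by at most $\rho/4$, so $C_i$ contains the ball of radius $\rho/2$ around it. Answer
$$v=\max_i\Big(v_i+\langle c_i,z_i\rangle+\tfrac\rho8\|\Pi z_i\|\Big),$$
and let $j$ attain the maximum.

Put $\rho'=\rho^2/(128k)$, so that $\rho'\|z_i\|\le\frac\rho8\|\Pi z_i\|$. Every $g$ within $\rho'$ of $c_i$ has $v_i+\langle g,z_i\rangle\le v$, so it stays in $C_i$. Every $g$ within $\rho'$ of
$$c_j+\frac\rho4\,\frac{\Pi z_j}{\|\Pi z_j\|}\in\omega^\perp$$
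lies in the old $C_j$ and has $v_j+\langle g,z_j\rangle\ge v$, so it lies in the cell of $y$. The invariant therefore holds with radius $\rho'$.

After $k$ queries, $\rho$ is at least some $\varepsilon_k>0$ that depends only on $k$. Choose $u=\pm\omega$ with $\langle\tilde g,u\rangle\ge0$, and apply Lemma 6 with $g^{(i)}=c_i-\rho u$. Then $\ell(0)=0$ and $\ell(u)\le-\rho$. □

Below the threshold, the exponential decay in Theorem 3 is correct up to the constant in the exponent.

**Proposition 2.** Let $Q\ge0$ be an integer. With $1+5dQ$ sequential queries per round, a deterministic player has regret at most $2^{1-Q}T+\sqrt T+1$ against every constant comparator.

*Proof.* Use standard coordinates. Suppose all subgradients of the current site are within $R$ of $c$. Put $h=R/(2\sqrt d)$ and use tests with tolerance $\kappa=h/2$.

For each $i$, one test gives a sign $\sigma_i$ with $z_i=\sigma_i(g_i-c_i)\ge-h/2$. Then test $z_i-lh$ for $l=1,2,\dots$ until the first negative outcome, say at $l=l_i+1$. Afterwards
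$$(l_i-\tfrac12)h\le z_i\le(l_i+\tfrac32)h\qquad\text{for all }i.$$
So the remaining subgradients lie in a known ball of radius $h\sqrt d=R/2$. Since $\sum_iz_i\le R\sqrt d=2dh$, we have $\sum_il_i\le5d/2$. The number of tests is $\sum_i(l_i+2)\le5d$.

Start from the site $U_0$ of Algorithm 2, with $c=0$ and $R=1$, and repeat this $Q$ times. Project the final center onto $\mathcal B$. The result is within $2^{-Q}$ of a subgradient in $\partial\ell(U_0)$. Feed it to OGD with step $1/\sqrt T$ and apply (1). □

**Corollary 1.** Fix $c\in(0,\frac12)$ and let $d$ be sufficiently large. The following hold for convex 1-Lipschitz losses on $\mathcal B$ against a completely adaptive adversary.

(a) The least number of sequential queries per round that admits a no-regret player lies between $(\frac12-c)\,d\log_2d$ and $\lceil3d\log_2d+25d\rceil$.

(b) For $k\le(\frac12-c)\,d\log_2d$ sequential queries, the minimax regret lies between $\frac12\,2^{-k/d}\,T$ and $4\cdot2^{-k/(5d)}\,T+\sqrt T+1$.

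(c) Suppose $rm\le\exp(d^{1-c})$. No-regret play is impossible if $r\log_2(m+1)\le\frac c3\,d\log_2d$. It is possible if $r\log_2(m+1)\ge6d\log_2d+50d$.

*Proof.* In the range of (b), $2^{-k/d}\ge d^{c-1/2}$, while the square root in Theorem 3 is $O(\sqrt{\ln d/d})$. This gives the lower bounds in (a) and (b). In the first case of (c), the first term of $\Delta$ is at least $\frac12d^{-c/3}$ and the second is $O(d^{-c/2})$, so $\Delta>0$.

The upper bounds in (a) and (c) follow from Theorem 2, since $\lfloor x\rfloor\ge x/2$ for $x\ge1$. The upper bound in (b) is Proposition 2 with $Q=\lfloor(k-1)/(5d)\rfloor\ge k/(5d)-1$. □

We have not determined the leading constant in (a), nor the exact order of the tradeoff in (c) for larger budgets. Theorem 2(c) needs an upper bound on the path length. Our estimators use exact values at very closely spaced points, and we make no claim about noisy evaluations.
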